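\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{aspt}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\gA}{\mathcal{A}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\expl}{\operatorname{expl}}

\title{Myopic Exploration with Diverse Tasks:\\ A Short Proof Through Random Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

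\begin{document}
\maketitle

\begin{abstract}
In Multitask Reinforcement Learning (MTRL), $\epsilon$-greedy exploration with policy-sharing is sample-efficient when the task set is diverse \citep{xu2024}. The existing proof groups the suboptimal rounds by their coverage constant and applies to each group an eluder-dimension lemma, which rests on a separate partition argument. This paper replaces both steps by one application of Markov's inequality. We mark each round with probability inversely proportional to its coverage constant, and extract an eluder sequence from the marked rounds. The resulting proof is self-contained, has explicit constants, and recovers the full bound on the number of suboptimal rounds. We also show that the averaged policy returned by the original algorithm does not satisfy the published guarantee. A standard selection step restores the published rate, up to a factor of two in the accuracy.
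\end{abstract}

\section{Introduction}

Myopic exploration, such as $\epsilon$-greedy, can need exponentially many episodes on a single task. \citet{dann2022} identified a quantity, the myopic exploration gap, that controls when it succeeds. \citet{xu2024} extended this quantity to sets of tasks that share their exploratory policies. Their main result (Theorem~1 there) bounds the sample complexity for every \emph{diverse} task set.

Diversity says that whenever the current greedy policies are not all near-optimal, one of them can be improved by $\alpha\sqrt{c}$, using a policy that the current exploration covers up to a factor $c$. The difficulty is that $c$ changes from round to round, while the eluder dimension counts all rounds equally. The known proof therefore sorts the rounds into groups on which $c$ is nearly constant. On each group it invokes Lemma~41 of \citet{jin2021}. That lemma in turn partitions a sequence into many eluder sequences, following \citet{russo2013}, and then sorts and sums the errors. This leads to our question:
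\begin{center}
{\it Can the guarantee be read directly off the definition of the eluder dimension?}
\end{center}

We show that it can. {\it If each round is marked with probability proportional to $1/c$, the coverage factors cancel in expectation, and a single random eluder sequence gives the bound.} No grouping, partition or sorting is needed. The other two ingredients, a telescoping identity and a least-squares bound, are standard, and we prove them too. The only results used without proof are the inequalities of Markov, Jensen, Hoeffding and Ville.

To summarize, our contribution is the thinning argument (Lemma~\ref{lem:thin}) and the short proof it gives of the bound on suboptimal rounds (Lemma~\ref{lem:count}). We also correct the passage from this bound to an output policy. The published theorem is false for the published output rule (Proposition~\ref{prop:counter}), so some change is necessary. Section~\ref{sec:compare} says exactly what changes.

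\section{Problem Setup}

{\bf Notation.} We write $[H]=\{1,\dots,H\}$ and $\nu(g)=\int g\,d\nu$. The symbol $\tO$ hides polylogarithmic factors, but no power of $\ln(1/\delta)$. By $N_{\gG}(\rho)$ we mean the least size of a subset of $\gG$ that covers $\gG$ within $\rho$ in the supremum norm.

\subsection{Multitask Learning Scenario}

Let $\gM$ be a finite set of episodic MDPs with a common state space $\gS$, finite action space $\gA$ and horizon $H$. An episode of $M$ starts at a fixed state $s_1$. At step $h$ it yields the reward $r_h=R_{h,M}(s_h,a_h)\ge0$ and moves to $s_{h+1}\sim P_{h,M}(\cdot\mid s_h,a_h)$. The total reward is at most $1$. Let $\E^M_\pi$ denote expectation under a policy $\pi$, let $V_M^\pi=\E_\pi^M\sum_h r_h$, and let $V_M^*=\max_\pi V_M^\pi$. We call $V_M^*-V_M^\pi$ the \emph{suboptimality} of $\pi$, and say that $\pi$ is $\beta$-optimal if it is at most $\beta$.

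\begin{defn}[MTRL Sample Complexity]\label{def:pac}
The sample complexity of an algorithm at $(\beta,\delta)$ is the number of episodes, summed over tasks, that it needs in order to return a $\beta$-optimal policy for every task with probability at least $1-\delta$.
\end{defn}

\citet{dann2022} use the same term for the number of episodes spent on suboptimal estimates. We treat both notions.

\subsection{Value Function Approximation}

The learner is given $\gF=\gF_1\times\dots\times\gF_{H+1}$, where $\gF_h$ consists of functions $\gS\times\gA\to[0,1]$ and $\gF_{H+1}=\{0\}$.\footnote{The main text of \citet{xu2024} mentions the range $[0,H]$, but their Bellman operator and their proof (Lemma~5 there) use $[0,1]$, as do \citet{dann2022}. Our fitted Q-iteration oracle and our definition of $N'_\gF$ also follow that lemma.} Each $f\in\gF$ has a greedy policy $\pi^f$. The Bellman operator and the Bellman residual are
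\[
(\gT_h^Mv)(s,a)=R_{h,M}(s,a)+\E_{s'\sim P_{h,M}(\cdot\mid s,a)}\max_{a'}v(s',a'),
\qquad \gE_h^Mf=f_h-\gT_h^Mf_{h+1}.
\]
Inside $\E_\pi^M$, a residual at step $h$ is evaluated at $(s_h,a_h)$.

\begin{aspt}[Completeness]\label{aspt:complete}
$\gT_h^Mv\in\gF_h$ for all $M\in\gM$, $h\in[H]$ and $v\in\gF_{h+1}$.
\end{aspt}

This assumption is in force throughout. It implies realizability, and it puts all residuals in $[-1,1]$.

\begin{defn}[Bellman Eluder Dimension \citep{jin2021}]
Let $\gG$ be a class of functions and $\gP$ a family of distributions. Call $\nu_1,\dots,\nu_k\in\gP$ a $\lambda$-eluder sequence if there are $g_1,\dots,g_k\in\gG$ with
\[
\sum_{i<j}\nu_i(g_j)^2\le\lambda^2<\nu_j(g_j)^2\qquad\text{for all }j\in[k].
\]
Let $\dim_{\rm DE}(\gG,\gP,\rho)$ be the greatest length of such a sequence over all $\lambda\ge\rho$. Define $d_{\rm BE}(\rho)$ as its maximum over $M$ and $h$, where $\gG=\{\gE_h^Mf:f\in\gF\}$ and $\gP$ consists of the laws of $(s_h,a_h)$ in $M$ under the policies $\pi^f$, $f\in\gF$.
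\end{defn}

We also put $N'_\gF(\rho)=\sum_{h=1}^HN_{\gF_h}(\rho)N_{\gF_{h+1}}(\rho)$.

\subsection{Myopic Exploration Design}

The $\epsilon$-greedy version of a policy replaces its action at step $h$ by a uniform one with probability $\epsilon_h$. For a joint function $f=(f_M)_{M\in\gM}\in\gF^{\gM}$, the policy $\expl(f)$ draws a task $M'$ uniformly and follows the $\epsilon$-greedy version of $\pi^{f_{M'}}$ for the whole episode. Our upper bounds hold for any other map $\expl$ as well.

\section{Multitask RL Algorithm with Policy-Sharing}

Algorithm~\ref{alg} is the learning loop of \citet{xu2024}. Each of its rounds uses $|\gM|$ episodes. The output rule is discussed in the next section.

\begin{algorithm}[h]
\caption{MTRL with Policy-Sharing \citep{xu2024}}\label{alg}
\begin{algorithmic}[1]
\For{round $t=1,\dots,n$}
\State For each $M$, fit $\hat f_{t,M}\in\gF$ to the $t-1$ episodes collected on $M$
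\State For each $M$, collect one episode on $M$ with $\expl(\hat f_t)$, where $\hat f_t=(\hat f_{t,M})_{M\in\gM}$
\EndFor
\end{algorithmic}
\end{algorithm}

Line~2 is fitted Q-iteration. For $h=H,\dots,1$, the component $f_h$ of $f=\hat f_{t,M}$ minimizes
\[
\sum\Big(u(s_h,a_h)-r_h-\max_af_{h+1}(s_{h+1},a)\Big)^2
\]
over $u\in\gF_h$, where the sum runs over the episodes collected on $M$. We allow an additive optimization error of $1$.

\section{Generic Sample Complexity Guarantee}

We now state the diversity condition, the theorem and the lemma behind it. The proofs are in Appendices~\ref{app:proof} and~\ref{app:counter}.

\subsection{Multitask Myopic Exploration Gap}

\begin{defn}[Multitask Myopic Exploration Gap \citep{xu2024}]
The gap of $f\in\gF^{\gM}$ is the supremum of $(V_M^{\pi'}-V_M^{\pi^{f_M}})/\sqrt c$ over tasks $M$, greedy policies $\pi'$ of $\gF$ and numbers $c\ge1$ such that
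\[
\E^M_\pi[(\gE_h^Mf')^2]\le c\,\E^M_{\expl(f)}[(\gE_h^Mf')^2]
\qquad\text{for all }\pi\in\{\pi',\pi^{f_M}\},\ f'\in\gF,\ h\in[H].
\]
\end{defn}

\begin{defn}[Diverse Tasks \citep{xu2024}]
Let $\gF_\beta$ be the set of $f\in\gF^{\gM}$ for which some $\pi^{f_M}$ has suboptimality at least $\beta$ on $M$. The set $\gM$ is $(\tilde\alpha,\tilde c)$-diverse if, for all $\beta>0$, the gap of every $f\in\gF_\beta$ is at least $\tilde\alpha(\beta)$ and is attained with $c\le\tilde c(\beta)$.
\end{defn}

We may assume $0<\tilde\alpha\le1\le\tilde c$. All we use is that each $f\in\gF_\beta$ has a \emph{witness} $(M,\pi',c)$ with $1\le c\le\tilde c(\beta)$ and
\begin{align}
V_M^{\pi'}-V_M^{\pi^{f_M}}&\ge\tilde\alpha(\beta)\sqrt c,\label{eq:improve}\\
\big(\E^M_\pi[\gE_h^Mf']\big)^2&\le c\,\E^M_{\expl(f)}[(\gE_h^Mf')^2]
\qquad\text{for all }\pi\in\{\pi',\pi^{f_M}\},\ f'\in\gF,\ h\in[H].\label{eq:cover}
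\end{align}
The notation of \citet{xu2024} can also be read with the squares outside the expectations. Jensen's inequality gives \eqref{eq:cover} under either reading.

\subsection{Sample Complexity Guarantee}

As in the original theorem, assume the parametric growth $d_{\rm BE}(\rho)\le d_\gF^{\rm BE}\ln(1/\rho)$ and $\ln N'_\gF(\rho)\le d_\gF^{\rm cover}\ln(1/\rho)$ for $\rho\le1/2$, with both coefficients at least $1$. Call round $t$ \emph{bad} if $\hat f_t\in\gF_\beta$.

\begin{thm}[Upper Bound for Sample Complexity]\label{thm:main}
Let $\gM$ be $(\tilde\alpha,\tilde c)$-diverse, and let $\beta>0$ and $\delta\in(0,1/2]$. Each of the following holds with probability at least $1-\delta$, where
\[
\gC(\beta,\delta)=\tO\left(|\gM|^2H^2d_\gF^{\rm BE}d_\gF^{\rm cover}\,
\frac{1+\ln\tilde c(\beta)}{\tilde\alpha(\beta)^2}\,\ln(1/\delta)\right).
\]
\begin{enumerate}
\item[(a)] For any given $n$, Algorithm~\ref{alg} spends at most $\gC(\beta,\delta)$ episodes in bad rounds. Here $\tO$ also hides a factor $\ln n$.
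\item[(b)] For a suitable $n$, Algorithm~\ref{alg} followed by sequential halving among its greedy policies uses at most $\gC(\beta,\delta)$ episodes in total and returns a $2\beta$-optimal policy for every task.
\end{enumerate}
In particular, the sample complexity of Definition~\ref{def:pac} is at most $\gC(\beta/2,\delta)$.
\end{thm}

The eluder dimension enters the proof only through the following lemma.

\begin{lem}[Thinning]\label{lem:thin}
Let $(g_t,\nu_t,c_t)_t$ be a finite sequence in $\gG\times\gP\times[1,\infty)$, and let $L\ge1$. Suppose that $\sum_{\tau<t}\nu_\tau(g_t)^2/c_\tau\le L$ for every $t$. Then for every $\lambda\in(0,1]$,
\[
\sum_{t:\,|\nu_t(g_t)|>\lambda}\frac1{c_t}\le\frac{4L}{\lambda^2}\,\dim_{\rm DE}(\gG,\gP,\lambda).
\]
\end{lem}

\subsection{Comparing with the Original Statement}\label{sec:compare}

Part (a) is the bound that the original argument establishes (Lemma~2 of \citealp{xu2024}), for the same algorithm and the same $\beta$. We write $1+\ln\tilde c$ for $\ln\tilde c$ only so that it does not vanish at $\tilde c=1$. The original theorem further asserts that, after $\gC(\beta,\delta)$ episodes, the uniform mixture of a task's $\epsilon$-greedy policies over all rounds is $\beta$-optimal. This assertion fails, even if the exploration noise is removed from the output.

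\begin{prop}\label{prop:counter}
There is a single task, with $\tilde\alpha\equiv1/2$, $\tilde c\equiv4$ and constant $H$, $d_\gF^{\rm BE}$, $d_\gF^{\rm cover}$, on which the following hold for every $n$. The mixture of the $n$ $\epsilon$-greedy policies has suboptimality at least $1/4$. With probability at least $1/2$, the mixture of the $n$ greedy policies has suboptimality at least $1/n$.
\end{prop}

So the greedy mixture needs an additional factor $1/\beta$ in general. This factor appears in the last display of Appendix~E of \citet{xu2024}, but not in their theorem. That weaker form follows at once from (a): if at most a $\beta$ fraction of the rounds are bad, the greedy mixture is $2\beta$-optimal.

Part (b) avoids the factor $1/\beta$. It gives exactly the published rate whenever $\tilde\alpha(\beta/2)=\Omega(\tilde\alpha(\beta))$, since \eqref{eq:improve} always allows $\tilde c\le\tilde\alpha^{-2}$. This covers the linear and tabular bounds of \citet{xu2024}, where $\tilde\alpha$ is proportional to $\beta$. For arbitrary $\tilde\alpha$, the proof gives two further variants with budget $\gC(\beta,\delta)$:
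\begin{itemize}
\item accuracy $(1+\kappa)\beta$ with probability $1-\delta$, for any constant $\kappa>0$;
\item accuracy $\beta$ with probability $7/8-\delta$, by returning the greedy policies of a random round.
\end{itemize}
For arbitrary $\tilde\alpha$, we do not prove accuracy exactly $\beta$ together with confidence $1-\delta$ at this budget.

\appendix

\section{Related Works}

\paragraph{Myopic exploration.} The setting, the algorithm and the rate are due to \citet{xu2024}, whose proof adapts that of \citet{dann2022}. We keep their starting point, which is to charge an available improvement to Bellman residuals that least squares keeps small. Lemmas~\ref{lem:value} and~\ref{lem:ls} are versions of Lemmas~3 and~4 of \citet{dann2022}. For the second we use the familiar exponential supermartingale, as in \citet{russo2013}, in place of a time-uniform Freedman inequality.

\paragraph{Eluder dimension.} For $c_t\equiv1$, Lemma~\ref{lem:thin} is, up to a constant, Proposition~3 of \citet{russo2013} in the distributional form of \citet{jin2021}. Those proofs distribute the sequence over many buckets, as does the streamlined one in \citet[Lemma~5.1]{foster2023}. Recent variants keep this argument \citep{bakhtiari2026,benyahmed2026}. Weighted eluder sums are bounded by \citet{ye2022} and \citet{zhao2023}, who first split the sequence into levels. \citet[Theorem~2.10]{foster2020} prove a related inequality for a fixed distribution.

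\paragraph{Random sampling.} Our proof of Lemma~\ref{lem:thin} is an instance of the alteration method \citep[Chapter~3]{alon2016}. Close relatives are the bound on the disagreement coefficient through a small random sample by \citet{wiener2015}, and the random subsequences in the sieving lemma of \citet{cohenaddad2025}. We are not aware of an earlier use for the eluder counting lemma or for myopic exploration.

\paragraph{Policy selection.} Sequential halving is due to \citet{karnin2013} and is closely related to median elimination \citep{evendar2006}. Its behavior when many arms are good is known \citep{zhao2022}. We include a proof of the case we need.

\section{Generic Upper Bound for Sample Complexity}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Put $p=\lambda^2/(2L)\le1$ and mark each index $t$ independently with probability $p/c_t$. Let
\[
Z_t=\sum_{\text{marked }\tau<t}\nu_\tau(g_t)^2 .
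\]
Then $\E Z_t\le pL=\lambda^2/2$, so $Z_t\le\lambda^2$ with probability at least $1/2$. This event is independent of the mark of $t$. Keep $t$ if it is marked and $Z_t\le\lambda^2<\nu_t(g_t)^2$. Since kept indices are marked, the kept $\nu_t$ form a $\lambda$-eluder sequence. Hence
\[
\dim_{\rm DE}(\gG,\gP,\lambda)\ \ge\ \E[\text{number of kept indices}]\ \ge\ \sum_{t:\,|\nu_t(g_t)|>\lambda}\frac{p}{2c_t}.\qedhere
\]
\end{proof}

We can now count the bad rounds. The two standard facts used along the way are proved in Appendix~\ref{app:tech}.

\begin{lem}[Number of Bad Rounds]\label{lem:count}
Let $\gM$ be $(\tilde\alpha,\tilde c)$-diverse. Write $\alpha=\tilde\alpha(\beta)$, $\bar c=\tilde c(\beta)$ and
\[
\eta=\frac{\alpha}{4H},\qquad d=d_{\rm BE}(\eta),\qquad L=3\ln\frac{|\gM|N'_\gF(1/n)}{\delta}+45.
\]
With probability at least $1-\delta$, the number of bad rounds $t\in[n]$ is at most
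\[
B_n=32\,|\gM|H^2dL\,\frac{2+\ln\bar c}{\alpha^2}.
\]
\end{lem}

\begin{proof}
Fix a run of the algorithm on which the conclusion of Lemma~\ref{lem:ls} holds. Choose a witness $(M_t,\pi'_t,c_t)$ for each bad round. Fix a task $M$, and let $\gK$ be the set of bad rounds with $M_t=M$. Let $\pi_t$ be the greedy policy of $\hat f_{t,M}$. By \eqref{eq:improve} and Lemma~\ref{lem:value}, every $t\in\gK$ satisfies
\begin{equation}\label{eq:charge}
\alpha\le\sum_{h=1}^H\left(\frac{|\E^M_{\pi_t}[\gE^M_h\hat f_{t,M}]|}{\sqrt{c_t}}+\frac{|\E^M_{\pi'_t}[\gE^M_h\hat f_{t,M}]|}{\sqrt{c_t}}\right).
\end{equation}

Fix one of these $2H$ terms and write it as $x_t/\sqrt{c_t}$. Thus $x_t=|\nu_t(g_t)|\le1$, where $g_t=\gE_h^M\hat f_{t,M}$ and $\nu_t$ is the law of $(s_h,a_h)$ under the policy in that term. By \eqref{eq:cover} and Lemma~\ref{lem:ls},
\[
\sum_{\tau\in\gK,\ \tau<t}\frac{\nu_\tau(g_t)^2}{c_\tau}\le\sum_{\tau<t}\E^M_{\expl(\hat f_\tau)}[g_t^2]\le L.
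\]
So Lemma~\ref{lem:thin} gives $\sum_{t\in\gK}\one\{x_t>\lambda\}/c_t\le4dL/\lambda^2$ for all $\lambda\ge\eta$; for $\lambda>1$ the sum is zero. Now
\[
\frac{x_t}{\sqrt{c_t}}
\le\eta+\int_{\eta\sqrt{c_t}}^\infty\frac{\one\{x_t>\lambda\}}{\sqrt{c_t}}\,d\lambda
\le\eta+\int_\eta^\infty\frac{\one\{x_t>\lambda\}}{c_t}\min\Big\{\frac\lambda\eta,\sqrt{\bar c}\Big\}\,d\lambda,
\]
because $\sqrt{c_t}\le\min\{\lambda/\eta,\sqrt{\bar c}\}$ on the range of the first integral. Summing over $t$,
\[
\sum_{t\in\gK}\frac{x_t}{\sqrt{c_t}}
\le\eta|\gK|+4dL\int_\eta^\infty\min\Big\{\frac\lambda\eta,\sqrt{\bar c}\Big\}\frac{d\lambda}{\lambda^2}
=\eta|\gK|+\frac{2dL(2+\ln\bar c)}{\eta}.
\]
Adding the $2H$ terms of \eqref{eq:charge} gives
\[
\alpha|\gK|\le\frac{\alpha|\gK|}{2}+\frac{16H^2dL(2+\ln\bar c)}{\alpha}.
\]
Hence $|\gK|\le B_n/|\gM|$, and we sum over $M$.
\end{proof}

\subsection{Technical Lemmas}\label{app:tech}

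\begin{lem}[Value Difference]\label{lem:value}
For every task $M$, every $f\in\gF$ and every policy $\pi'$,
\[
V_M^{\pi'}-V_M^{\pi^f}\le\sum_{h=1}^H\big(\E^M_{\pi^f}[\gE_h^Mf]-\E^M_{\pi'}[\gE_h^Mf]\big).
\]
\end{lem}

\begin{proof}
For any policy $\pi$, bounding $f_h(s_h,a_h)$ by $\max_af_h(s_h,a)$ and telescoping gives
\[
\sum_h\E^M_\pi[\gE_h^Mf]=\E^M_\pi\sum_h\Big(f_h(s_h,a_h)-r_h-\max_af_{h+1}(s_{h+1},a)\Big)\le\max_af_1(s_1,a)-V_M^\pi .
\]
Equality holds for $\pi=\pi^f$. Subtract this equality from the inequality for $\pi'$.
\end{proof}

\begin{lem}[Least Squares]\label{lem:ls}
Let $L$ be as in Lemma~\ref{lem:count}. With probability at least $1-\delta$,
\[
\sum_{\tau<t}\E^M_{\expl(\hat f_\tau)}[(\gE_h^M\hat f_{t,M})^2]\le L\qquad\text{for all }M\in\gM,\ h\in[H],\ t\in[n].
\]
\end{lem}

\begin{proof}
Fix $M$, $h$ and $(u,v)\in\gF_h\times\gF_{h+1}$. Let $(s,a,r,s')$ be the transition at step $h$ on $M$ in round $\tau$, and let $\E_\tau$ condition on everything before the episodes of that round. Put
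\[
b_\tau=(u-\gT_h^Mv)(s,a),\qquad \xi_\tau=r+\max_{a'}v(s',a')-(\gT_h^Mv)(s,a),\qquad Y_\tau=b_\tau^2-2b_\tau\xi_\tau .
\]
Then $Y_\tau$ is the squared loss of $u$ minus that of $\gT_h^Mv$ on this transition. Given the past and $(s,a)$, the noise $\xi_\tau$ is centered and lies in an interval of length $1$. Hoeffding's lemma therefore bounds the conditional mean of $e^{2b_\tau\xi_\tau}$ by $e^{b_\tau^2/2}$. As $e^{-x/2}\le1-x/3$ on $[0,1]$,
\[
\E_\tau e^{-Y_\tau}\le\E_\tau e^{-b_\tau^2/2}\le1-\tfrac13\E_\tau b_\tau^2\le\exp\big(-\tfrac13\E_\tau b_\tau^2\big).
\]
So with $S_t=\sum_{\tau<t}(\frac13\E_\tau b_\tau^2-Y_\tau)$, the process $e^{S_t}$ is a nonnegative supermartingale started at $1$. Ville's inequality gives $\Pr(\max_tS_t>\ell)\le e^{-\ell}$.

Take $\ell=\ln(|\gM|N'_\gF(1/n)/\delta)$ and a union bound over $M$, $h$ and the pairs $(u,v)$ from $1/n$-covers. Moving $u$ and $v$ by $1/n$ moves $b_\tau,\xi_\tau\in[-1,1]$ by at most $2/n$ each. It thus moves each term of $S_t$ by at most $(\frac43+4+8)/n<14/n$. Hence, with probability at least $1-\delta$, we have $S_t\le\ell+14$ for all $M,h,u,v$ and $t\le n$.

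Finally, let $u,v$ be the components $h$ and $h+1$ of $\hat f_{t,M}$. By completeness, $\gT_h^Mv$ is a competitor in the regression, so $\sum_{\tau<t}Y_\tau\le1$. Therefore $\sum_{\tau<t}\E^M_{\expl(\hat f_\tau)}[(u-\gT^M_hv)^2]\le3(\ell+15)=L$.
\end{proof}

The last lemma is needed only for the corrected output rule.

\begin{lem}[Sequential Halving]\label{lem:halve}
Fix a task, a number $\gamma\in(0,1]$ and a list of $K=2^J$ policies, at least $3/4$ of which have value above $\theta$. Let $m=\lceil12/\gamma^2\rceil$. While $N>1$ entries remain, run each for $mK/N$ fresh episodes and retain the $N/2$ with the highest average return. This uses $mKJ$ episodes. With probability at least $1-Je^{-K}$, the last entry has value above $\theta-2J\gamma$.
\end{lem}

\begin{proof}
Call an average \emph{wrong} if it misses the true value by more than $\gamma$. By Hoeffding's inequality and independence, a given stage has at least $N/8$ wrong averages with probability at most
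\[
2^N(2e^{-24K/N})^{N/8}\le4^Ke^{-3K}\le e^{-K}.
\]
Suppose a stage has fewer, and starts with at least $3/4$ of its values above some $\theta'$. Then more than $N/2$ averages exceed $\theta'-\gamma$, so all retained averages do. Fewer than a quarter of the retained averages are wrong. Hence at least $3/4$ of the retained values exceed $\theta'-2\gamma$. Induct over the $J$ stages.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.} Parametric growth gives $d\le d_\gF^{\rm BE}\ln(4H/\alpha)$ and, for $n\ge2$, $L\le3d_\gF^{\rm cover}\ln n+3\ln(|\gM|/\delta)+45$. Each round uses $|\gM|$ episodes, so (a) follows from Lemma~\ref{lem:count}.

For (b), the resulting bound on $B_n$ is logarithmic in $n$. We can therefore choose $n$ with $B_n\le n/8$ and with $|\gM|n$ of the order stated for $\gC(\beta,\delta)$. Let $K=2^J$ be the least power of two that is at least $32\ln(|\gM|/\delta)$. Draw $K$ rounds independently and uniformly from $[n]$. On the event of Lemma~\ref{lem:count}, each draw is bad with probability at most $1/8$. By Hoeffding's inequality, at most $K/4$ draws are bad, except with probability $e^{-K/32}\le\delta$.

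For each task $M$, apply Lemma~\ref{lem:halve} to its greedy policies from these rounds, with $\theta=V_M^*-\beta$ and $\gamma=\alpha/(4J)$. This costs $\tO(|\gM|\ln(1/\delta)/\alpha^2)$ further episodes, and it fails for some task with probability at most $|\gM|Je^{-K}\le\delta$. Otherwise the selected policies are the greedy policies of a joint function $f$, and their largest suboptimality $G$ satisfies $G<\beta+\alpha/2$.

If $f\notin\gF_\beta$, then $G<\beta$. If $f\in\gF_\beta$, then \eqref{eq:improve} gives $\alpha\le G$, so $G<\beta+G/2$. In both cases $G<2\beta$. Replacing $\delta$ by $\delta/3$ completes the proof. \qed

\medskip
Taking $\gamma=\kappa\alpha/(4J)$ with $\kappa\in(0,1]$ gives $G<\beta/(1-\kappa/2)\le(1+\kappa)\beta$ in the same way. This multiplies only the cost of selection, by $\mathcal O(\kappa^{-2})$.

\section{A Counterexample for the Mixture Output}\label{app:counter}

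\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $H=1$, one state, two actions, $\epsilon_1=1/2$ and $\gF_1=\{(1,0),(0,1)\}$. Let the reward vector be an element of $\gF_1$ that the oracle returns on the empty dataset with probability at most $1/2$.

For every $\beta\in(0,1]$, the set $\gF_\beta$ consists of the other element $f$, whose greedy policy has suboptimality $1$. The only nonzero residual is that of $f$. It takes the values $\pm1$ and has mean $1/2$ under $\expl(f)$. So the optimal policy is feasible with $c=4$ under either reading of the constraints, and the task is $(1/2,4)$-diverse. Also $N'_\gF\le2$ and $d_{\rm BE}\le1$ at all scales.

Every $\epsilon$-greedy policy takes the action with zero reward with probability at least $1/4$, which proves the first claim. With probability at least $1/2$, the first greedy policy always takes that action. It has weight $1/n$ in the mixture, which proves the second claim.
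\end{proof}

\end{document}
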